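# Optimizing Closed Queueing Networks: One Large Pool, Many Single Servers, and Unequal Workloads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $S$ identical servers must be divided among $n$ stations visited by $m$ circulating jobs, and that the work can be divided freely. In 1985, Stecke and Solberg proposed two rules for maximizing throughput: make the groups of servers as unequal as possible, and give larger groups more work per server. Both rules have since been derived for open networks but, to our knowledge, neither has been proved for the closed networks in which they were formulated. We prove both for all $S$, $n$ and $m$. First, we show that at every locally optimal allocation of work, the workload per server increases strictly with the group size, provided that $m$ exceeds every group size. Second, we show that the partition $(S-n+1,1,\dots,1)$ is optimal, and uniquely so when $m>S-n$. We also prove that, for large $m$, the optimal throughput increases strictly along the majorization order. The proofs combine Little's law, the exponential-family form of the stationary distribution, and total positivity of order three.

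## 1 INTRODUCTION

Closed queueing networks describe systems that keep a fixed number of jobs in progress, such as pallets in a factory or tasks dispatched by a parameter server. Pooling all servers in one station is best, but it is often infeasible. The designer must then choose the size of each group and the share of the work that it receives.

Stecke and Solberg [13] studied this problem for flexible manufacturing systems. Their analysis of special cases and their numerical results led to the following two statements, which we call the Stecke–Solberg conjectures.

- **Loading.** In an optimal allocation of work, a larger group receives more work *per server* than a smaller one.
- **Grouping.** Once the workloads are optimized, the best partition of $S$ servers into $n$ groups is $(S-n+1,1,\dots,1)$.

The difficulty is that the queues of a closed network are dependent. The objective is not a sum over stations, and the effect of modifying two stations depends on all the others.

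Our starting point is the analysis of asynchronous federated learning by Alahyane, Comte, Jonckheere and Moulines [1]. For single-server stations, they use a form of Little's law to rewrite a delay as a stationary mean. They then use the exponential-family structure to rewrite its derivative as a covariance. We apply these two steps to the throughput of multiserver stations, and we determine the *sign* of the resulting expressions.

### 1.1 Related work

When all groups have the same size, equal workloads are optimal [11, 16]. For unequal sizes, Lee, Srinivasan and Yano [8] gave optimality conditions and numerical procedures. Dallery and Stecke [3] studied the allocation of servers and work by analyzing subnetworks in isolation. Section 4.2 explains why a comparison of isolated subnetworks at every population cannot prove the grouping conjecture. Shanthikumar and Yao [10] considered server allocation with fixed workloads. Sra [14] recently proved that the reciprocal throughput of a single-server network is convex in the workloads. We do not need convexity in the workloads.

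More is known for open networks, where the objective is separable. Calabrese [2] proved the analogue of the loading conjecture. Stecke and Raman [12] and Green and Guha [5] obtained the optimality of maximally unbalanced groups, the latter in terms of majorization. These results do not cover a finite population.

We use classical tools from total positivity [6]. Comparing a log-concave function with an exponential one by counting sign changes is also a classical device [7].

### 1.2 Contributions

**Prove the loading conjecture.** Suppose that a larger group has no more work per server than a smaller one. We show that shifting work to the larger group strictly increases throughput, whatever the other stations are (Theorem 3.1).

**Prove the grouping conjecture.** Any two multiserver stations can be replaced by one large station and one single server, with the same total number of servers and the same total work, so that throughput increases (Theorem 4.1). Iterating gives the optimal partition (Corollary 4.2).

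**Order the other partitions for large populations.** For fixed $S$ and $n$ and all large $m$, a more unequal partition is strictly better (Proposition 4.3). We do not prove this full ordering for every $m$.

### 1.3 Notations

We write $h[k]$ for the coefficient of $z^k$ in a power series $h$, with $h[k]=0$ for $k<0$. We let $G_\rho(z)=1/(1-\rho z)$ and $y^+=\max(y,0)$. An interval of integers may be empty or infinite.

## 2 MODEL AND PRIOR RESULTS

### 2.1 Closed multiserver networks

There are $m\ge1$ jobs and $n\ge2$ stations. Station $i$ has $s_i\ge1$ exponential servers, and $S=\sum_i s_i$. Its *workload* $x_i\ge0$ is its visit ratio times its mean service time. Its workload per server is $\rho_i=x_i/s_i$. Let

$$f_s(y)=\sum_{k\ge0}\frac{y^k}{\prod_{j=1}^k\min(j,s)},\qquad \sum_{m\ge0}Z_mz^m=\prod_{i=1}^nf_{s_i}(x_iz).$$

The stationary vector $X$ of queue lengths satisfies $\mathbb P_m(X=k)=Z_m^{-1}\prod_if_{s_i}[k_i]\,x_i^{k_i}$ whenever $\sum_ik_i=m$ [4]. The throughput is $\lambda_m=Z_{m-1}/Z_m$, and it is homogeneous of degree $-1$ in $x$. Little's law for the servers of station $i$ reads

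$$\mathbb E_m[\min(X_i,s_i)]=x_i\lambda_m. \tag{1}$$

We let $\Lambda_m(s)$ be the maximum of $\lambda_m$ over the simplex $\{x\ge0:\sum_ix_i=1\}$. By (1), $\Lambda_m(s)\le m$, with equality if $m\le\max_is_i$. We will also use the factorization

$$f_s(xz)=G_{x/s}(z)\sum_{k=0}^{s-1}\Big(1-\frac ks\Big)\frac{(xz)^k}{k!}. \tag{2}$$

### 2.2 Aggregation

The following facts are known; see [9].

**Proposition 2.1.** *Consider a set of stations with positive total workload. Let $K$ be the number of jobs that they hold, and let $\nu_l$ be their throughput in isolation with $l$ jobs. Then $\mathbb P_m(K\ge l)$ is nondecreasing in $m$. Moreover, $\lambda_m$ depends on these stations only through $\nu_1,\dots,\nu_m$, and for arbitrary positive values of these variables,*

$$\frac{\partial\log\lambda_m}{\partial\log\nu_l}=\mathbb P_m(K\ge l)-\mathbb P_{m-1}(K\ge l)\ge0, \tag{3}$$

*with strict inequality for $l=m$.*

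*Proof.* See Section A. ∎

## 3 OPTIMIZE WORKLOADS

### 3.1 Throughput, covariance, and imbalance

**Theorem 3.1.** *Assume that $x_i,x_j>0$ and $m>s_j$. If $s_i\ge s_j$ and $\rho_i\le\rho_j$, with at least one of these two inequalities strict, then*

$$\frac{\partial\lambda_m}{\partial x_i}>\frac{\partial\lambda_m}{\partial x_j}.$$

*If $m>\max_is_i$, then every local maximizer of $\lambda_m$ on the simplex has positive coordinates and satisfies*

$$s_i>s_j\implies\rho_i>\rho_j,\qquad s_i=s_j\implies\rho_i=\rho_j.$$

*Proof.* The proof is in Section B, and its idea is as follows. For two isolated stations, (1) identifies throughput with the mean number of busy servers. Its derivative is the covariance between this number and a queue length. Conditioning on the absolute difference between $X_i-s_i$ and $X_j-s_j$ turns it into a covariance of two nonincreasing functions. Equation (3) transfers the sign to the whole network. ∎

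### 3.2 Discussion

By (1), the utilization of a server at station $i$ is $\lambda_m\rho_i$. Hence, when $m>\max_is_i$, equalizing utilizations is locally optimal only if all groups have the same size. The theorem also gives an improving direction that can be read from $s$ and $x$, without computing any normalizing constant.

## 4 OPTIMIZE GROUP SIZES

### 4.1 Exchange and optimal partition

**Theorem 4.1.** *Assume that $s_1,s_2\ge2$, $x_1,x_2>0$ and $m>\min(s_1,s_2)$. There exists $b\in[0,\min(\rho_1,\rho_2)]$ such that $\lambda_m$ strictly increases under the replacement*

$$(s_1,s_2)\to(s_1+s_2-1,\,1),\qquad(x_1,x_2)\to(x_1+x_2-b,\,b),$$

*all other stations being unchanged.*

*Proof.* The proof is in Section C and has three ingredients. The rest of the network acts on the pair through weights whose positive part is log-concave. By Little's law, the old normalizing constants of the pair exceed the new ones on a single interval of populations. For geometric weights, an explicit choice of $b$ makes the weighted difference positive. A connectedness argument then selects geometric weights that can be compared with the true ones. ∎

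**Corollary 4.2.** *For every $m$, the partition $s^\star=(S-n+1,1,\dots,1)$ maximizes $\Lambda_m$ among partitions of $S$ servers into $n$ groups. If $m>S-n$, it is the only maximizer up to permutation.*

*Proof.* If $m\le S-n$, then $\Lambda_m(s^\star)=m$, which is the largest possible value. Let $m>S-n$, and let $s$ have two entries at least equal to 2. Then $\max_is_i\le S-n<m$, so its optimal workloads are positive by Theorem 3.1. Theorem 4.1 gives a strictly better partition with one fewer multiserver station. Repeating this step leads to $s^\star$. ∎

Recall that $s'$ *majorizes* $s$ if $s$ is a convex combination of permutations of $s'$.

**Proposition 4.3.** *For each $S$ and $n$, there exists $m_0$ with the following property. If $m\ge m_0$, and $s'$ majorizes $s$ without being a permutation of it, then $\Lambda_m(s')>\Lambda_m(s)$.*

*Proof.* See Section D. ∎

### 4.2 Discussion

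**Why $b$ must adapt to the network.** In view of (3), one might look for a value of $b$ that improves every $\nu_l$. In general there is none. For $s=(2,2)$ and $x=(\frac12,\frac12)$, we have $\nu_l=4(l-1)/l$ for $l\ge2$. After the exchange, every $b>0$ is worse at $l=2$, because a job may wait at the single server. The choice $b=0$ is worse for all $l\ge5$.

### 4.3 Numerical results

**Both imbalances are needed.** For $S=m=4$ and $n=2$, the exact throughputs are as follows.

| Servers | Workloads | $\lambda_4$ |
|---|---|---|
| $(2,2)$ | $(1/2,1/2)$, optimal | $3$ |
| $(3,1)$ | $(3/4,1/4)$, equal per server | $104/35\approx2.971$ |
| $(3,1)$ | $(5/6,1/6)$ | $4248/1333\approx3.187$ |

**Fixed workloads.** When work cannot be moved, Shanthikumar and Yao [10] proved that greedy server allocation is optimal for two stations, and conjectured this in general. Consider the rule that starts with one server per station and adds each server where it increases throughput most. Take $m=3$ and $x=(4,4,11)$. Up to exchanging the first two stations, the relevant allocations are the following.

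| Servers | $12Z_2$ | $12Z_3$ | $19\lambda_3$ |
|---|---|---|---|
| $(2,1,1)$ | 2988 | 34980 | 1.6230 |
| $(1,1,2)$ | 2358 | 19209 | 2.3323 |
| $(2,1,2)$ | 2262 | 17193 | 2.4997 |
| $(1,1,3)$ or $(1,1,4)$ | 2358 | 17878 | 2.5060 |
| $(2,1,3)$ | 2262 | 15862 | 2.7095 |
| $(2,2,2)$ | 2166 | 15177 | 2.7116 |

The rule selects $(1,1,2)$, $(1,1,3)$ and $(2,1,3)$, whereas $(2,2,2)$ is better. It therefore fails with three stations.

## 5 CONCLUSION

We proved the loading and grouping conjectures for closed networks of every size. The best design has one large station and $n-1$ single servers, and it loads the servers of the large station more heavily. It remains open whether the full ordering of Proposition 4.3 holds, at least weakly, for every $m$. Our exchange argument divides by the generating function of the smaller new station, and we control this operation only when that station has one server.

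---

# Supplementary Materials

## A Proof of Proposition 2.1

Let $F$ be the product of the series $f_{s_i}(x_iz)$ over the chosen stations, and $R$ the product over the others. Then

$$F[k]=(\nu_1\cdots\nu_k)^{-1},\qquad\mathbb P_m(K=k)=F[k]R[m-k]/Z_m.$$

If $R=1$, then $K=m$. Otherwise, the coefficients of $R$ are positive and log-concave, because convolution preserves log-concavity. Thus $R[m-1-k]/R[m-k]$ is nonincreasing in $k\le m$. It follows that $K$ increases with $m$ in the likelihood-ratio order, and hence stochastically. This holds for any positive $\nu_l$.

Differentiating $Z_m=\sum_kF[k]R[m-k]$ gives $\partial\log Z_m/\partial\log\nu_l=-\mathbb P_m(K\ge l)$, which yields (3). For $l=m$, the right-hand side of (3) is $\mathbb P_m(K=m)>0$. ∎

## B Proof of Theorem 3.1

### B.1 Two stations

Take $(i,j)=(1,2)$, and consider these stations in isolation with $k\ge1$ jobs and $x_1+x_2$ fixed. Let $B=\min(X_1,s_1)+\min(X_2,s_2)$. By (1), $(x_1+x_2)\nu_k=\mathbb E[B]$. The law of $X_1$ is an exponential family with parameter $\log(x_1/x_2)$, so

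$$(x_1+x_2)\frac{d\nu_k}{d\log(x_1/x_2)}=\operatorname{Cov}(B,X_1)=\tfrac12\operatorname{Cov}(B,Y), \tag{4}$$

where $V_i=X_i-s_i$ and $Y=V_1-V_2$.

The sum $V_1+V_2$ is constant, and $B=s_1+s_2+\min(V_1,0)+\min(V_2,0)$. Hence $B$ is an even concave function of $Y$, and so a nonincreasing function of $|Y|$.

Let $\omega_i(v)=f_{s_i}[s_i+v]\,x_i^{s_i+v}$, and let $q=\omega_2/\omega_1$ on $\{v\ge-s_1\}$. We have $q(v)=0$ for $v<-s_2$. For $v>-s_2$,

$$\frac{q(v-1)}{q(v)}=\frac{\rho_1}{\rho_2}\cdot\frac{\min(1+v/s_2,1)}{\min(1+v/s_1,1)}\le1.$$

Thus $q$ is nondecreasing.

A possible value $y$ of $|Y|$ determines the unordered pair $\{V_1,V_2\}=\{u,v\}$, with $v=u+y$, $u\ge-s_1$ and $v\ge-s_2$. We have

$$r(y):=\frac{\mathbb P(Y=y)}{\mathbb P(Y=-y)}=\frac{q(u)}{q(v)}\le1,\qquad\mathbb E\big[Y\,\big|\,|Y|=y\big]=-y\,\frac{1-r(y)}{1+r(y)}.$$

As $y$ increases, $u$ decreases and $v$ increases, so $r$ is nonincreasing. The conditional mean is therefore nonincreasing too. Chebyshev's covariance inequality shows that (4) is nonnegative.

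If $k>s_2$, then (4) is positive, because neither of these two monotone functions of $|Y|$ is constant. Indeed, $B$ differs between the states $(0,k)$ and $(1,k-1)$. Also, the largest value of $|Y|$ corresponds to $u=-s_1$. At that value $r<1$, since $q(-s_1)=0$ if $s_1>s_2$, and $q$ is strictly increasing if $s_1=s_2$ and $\rho_1<\rho_2$.

### B.2 The whole network

Moving work from station 2 to station 1 gives each $\nu_k$ a nonnegative derivative, and $\nu_m$ a positive one. The first assertion follows from (3).

Now let $m>\max_is_i$, and let $x$ be a point of the simplex with $x_j=0$. At this point $\partial Z_k/\partial x_j=Z_{k-1}$ for every $k$. By homogeneity and (1), the derivative of $\log\lambda_m$ in the feasible direction $e_j-x$ is

$$1+\lambda_{m-1}-\lambda_m=\sum_i\sum_{l>s_i}\big(\mathbb P_m(X_i\ge l)-\mathbb P_{m-1}(X_i\ge l)\big).$$

All terms are nonnegative by Proposition 2.1, and those with $l=m$ and $x_i>0$ are positive. A local maximizer therefore has positive coordinates. All partial derivatives of $\lambda_m$ are equal there, so the first assertion gives both implications. ∎

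## C Proof of Theorem 4.1

Let $N=s_1+s_2-1$. If $m\le N$, take $b=0$. The new pair has $\nu_l=l/(x_1+x_2)$ for $l\le m$. By (1), this is at least the old value, and it is strictly larger for $l=m$ because $m>\min(s_1,s_2)$. The result follows from (3).

From now on, $m\ge N+1\ge4$. Label the two stations so that $\rho_1\ge\rho_2$, and rescale all workloads so that $\lambda_m=1$. Every station is empty with positive probability, so (1) gives $\rho_i<1$ for all $i$. Put $a=x_1+x_2$ and

$$F=f_{s_1}(x_1z)f_{s_2}(x_2z),\qquad F_b=f_N((a-b)z)\,G_b,\qquad\Delta_b=F-F_b.$$

With $R=\prod_{i\ge3}f_{s_i}(x_iz)$, define

$$\ell(k)=R[m-k]-R[m-k-1],\qquad L(h)=\sum_{k\ge0}\ell(k)h[k]=(Rh)[m]-(Rh)[m-1].$$

The normalization $\lambda_m=1$ means that $L(F)=0$. We must find $b\in[0,\rho_2]$ with $L(F_b)<0$, or equivalently $L(\Delta_b)>0$.

### C.1 The rest of the network

**Lemma C.1.** *There exists $k_0\in\{1,\dots,m\}$ such that $\ell$ is nonpositive below $k_0$, positive and log-concave on $\{k_0,\dots,m\}$, and zero above $m$. Moreover, $\ell(m-1)$ and $\ell(m-2)$ are not both zero.*

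*Proof.* If $R=1$, take $k_0=m$. Assume now that $R\ne1$.

*Step 1: all minors of order at most 3 of $(R[i-j])_{i,j\ge0}$ are nonnegative.* By the Cauchy–Binet formula, it suffices to treat one factor $f=f_s(xz)$ with $x>0$, and a finite leading section $T$ of $(f[i-j])$.

Let $\mu(k)=\min(k,s)$. On three consecutive columns, a nonzero row has the form

$$f[k]\,\big(1,\ \mu(k)/x,\ \mu(k)\mu(k-1)/x^2\big),\qquad k\ge0.$$

The point $(\mu(k),\mu(k)\mu(k-1))$ equals $(k,k(k-1))$ for $k\le s$, and $(s,s^2)$ for $k>s$. These points follow a convex parabola and then move vertically upward. Hence all minors of order at most 3 with consecutive columns are nonnegative.

To pass to arbitrary columns, we use two facts from [6].

- For $0<\varepsilon<1$, all minors of $Q=(\varepsilon^{(i-j)^2})$ are positive.
- (Fekete's criterion.) If all minors of order at most $p$ with consecutive rows and columns are positive, then all minors of order at most $p$ are positive.

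Since $T$ is nonsingular, Cauchy–Binet shows that $QT$ satisfies the criterion with $p=3$. Letting $\varepsilon\to0$ completes Step 1.

*Step 2: log-concavity.* Let $d(k)=R[k]-R[k-1]$. The sequence $R[k]$ is positive and log-concave, so $d(k)/R[k]$ is nonincreasing. Also, $R[k]\to0$ because all $\rho_i<1$. Hence there is $j\ge1$ such that $d>0$ on $\{0,\dots,j-1\}$ and $d\le0$ from $j$ on.

Let $k\ge1$ with $k+1<j$. Put $(k_1,k_2,k_3)=(k,k+1,j)$ and

$$M_{pq}=d(k_p)d(k_q-1)-d(k_q)d(k_p-1).$$

We need $M_{12}\ge0$. Column operations turn the rows $(R[k_p],R[k_p-1],R[k_p-2])$ into $(d(k_p),d(k_p-1),R[k_p])$ without changing the determinant. Step 1 therefore gives

$$R[k_1]M_{23}-R[k_2]M_{13}+R[k_3]M_{12}\ge0. \tag{5}$$

A determinant with two equal columns vanishes, so

$$d(k_1)M_{23}-d(k_2)M_{13}+d(k_3)M_{12}=0.$$

Suppose that $M_{12}<0$. Since $d(k_3)\le0$, we get $d(k_1)M_{23}\le d(k_2)M_{13}$. Moreover, $M_{13}>0$ and $d(k_2)/d(k_1)\le R[k_2]/R[k_1]$. Thus $R[k_1]M_{23}\le R[k_2]M_{13}$, which contradicts (5).

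Since $\ell(k)=d(m-k)$, this proves the first assertion. We have $k_0\ge1$ because $L(F)=0$.

*Step 3: nondegeneracy.* If $\ell(m-1)=\ell(m-2)=0$, then $R[1]=R[2]=1$. However,

$$R[2]=\sum_{3\le i<j}x_ix_j+\sum_{i\ge3}\frac{x_i^2}{\min(2,s_i)}\le R[1]^2.$$

Equality requires that only one station $i\ge3$ has positive workload, and that $s_i=1$. Then $R[1]=\rho_i<1$, a contradiction. ∎

### C.2 Signs of the difference

Let $I_b=\{k:\Delta_b[k]>0\}$, and note that $\Delta_b[0]=\Delta_b[1]=0$.

**Lemma C.2.** *Let $0\le b\le\rho_2$.*

1. *The set $I_b$ is an interval.*
2. *If $b=0$, then $\min I_b=\min(s_1,s_2)+1$, and $\Delta_b[k]=0$ for all smaller $k$.*
3. *If $b>0$ and $I_b\ne\emptyset$, then $\Delta_b[k]<0$ for $2\le k\le\min I_b-2$.*
4. *If $a-b\le N\rho_1$, then either $\Delta_b[k]<0$ for all $k\ge2$, or $I_b$ is an infinite interval on which $F[k]/F_b[k]$ is strictly increasing.*

*Proof.* Let $\Psi=(1-bz)F$ and $g=f_N((a-b)z)$, so that $\Delta_b=G_b(\Psi-g)$. By (2),

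$$\Psi=G_{\rho_1}U,\qquad U=(1-bz)G_{\rho_2}P,$$

where $P$ is a polynomial of degree $N-1$ with positive coefficients. Since $b\le\rho_2$, we have $U[k]\ge0$ and $\Psi[k]>0$ for all $k\ge0$. Set $\varphi(k)=\Psi[k]/g[k]$, so that $\varphi(0)=\varphi(1)=1$. We determine the sign of $\varphi(k)-\varphi(k-1)$ in two ranges.

*The range $2\le k\le N$.* The sign is that of $k\Psi[k]-(a-b)\Psi[k-1]$. This is the coefficient of $z^k$ in

$$z\Psi'-(a-b)z\Psi=(1-bz)W-b^2z^2F,\qquad W=zF'-azF.$$

In this proof, $\mathbb P_k$ refers to the original pair in isolation with $k$ jobs. Define the series $T_{i,l}$ by $T_{i,l}[k]=F[k]\,\mathbb P_k(X_i\ge l)$. By (1), $W[k]/F[k]$ is the mean number of waiting jobs. Therefore

$$W=\sum_{i=1}^2\sum_{l>s_i}T_{i,l}.$$

The weights of station $i$ are geometric from index $s_i-1$ on, so $T_{i,l+1}=\rho_izT_{i,l}$ for $l\ge s_i-1$. Substituting, we obtain

$$k\Psi[k]-(a-b)\Psi[k-1]=F[k-2]\,\big(\theta(k-2)-b^2\big), \tag{6}$$

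where

$$\theta(j)=\sum_{i=1}^2\rho_i^2\Big(\mathbb P_j(X_i\ge s_i-1)+\Big(1-\frac b{\rho_i}\Big)\sum_{l\ge s_i}\mathbb P_j(X_i\ge l)\Big).$$

By Proposition 2.1, $\theta$ is nondecreasing. It vanishes exactly for $j<\min(s_1,s_2)-1$, and in particular at $j=0$.

*The range $k\ge N$.* The sign is that of

$$\frac{\Psi[k]}{\Psi[k-1]}-\frac{a-b}N=\rho_1-\frac{a-b}N+\frac{U[k]}{\Psi[k-1]}. \tag{7}$$

In this range, $U[k+1]=\rho_2U[k]$ and $\Psi[k]\ge\rho_1\Psi[k-1]$. So (7) is nonincreasing in $k$.

Together, (6) and (7) show that $\varphi$ is nonincreasing, then strictly increasing, then nonincreasing, where some phases may be absent. Hence $J=\{k:\varphi(k)>1\}$ is an interval.

If $b=0$, then $I_b=J$, and (6) gives assertion 2. If $b>0$, then

$$b^{-k}\Delta_b[k]=\sum_{j\le k}b^{-j}g[j]\,(\varphi(j)-1). \tag{8}$$

By (6), this partial sum is negative at $k=2$. It is nonincreasing before $J$, strictly increasing on $J$, and nonincreasing afterwards. This proves assertions 1 and 3.

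Finally, assume that $a-b\le N\rho_1$. Then (7) is nonnegative, so $J$ is either empty or an infinite interval on which $\varphi$ is nondecreasing. If $b=0$, then every $U[k]$ is positive, and $F[k]/F_0[k]=\varphi(k)$ is strictly increasing on $I_0$.

If $b>0$, then (8) either stays negative for all $k\ge2$, or is positive on an infinite interval $I_b\subseteq J$. The ratio $F[k]/F_b[k]$ is the average of $\varphi(0),\dots,\varphi(k)$ with weights $b^{-j}g[j]$. For $k\in J$, the value $\varphi(k)$ is at least every earlier value and exceeds $\varphi(0)$. The average therefore increases strictly. ∎

### C.3 Geometric weights

For $u\in(0,1]$, define

$$\kappa(u)=\int_0^1\frac{dt}{1-t+tu},\qquad b(u)=\big(x_2-(s_2-1)\rho_1\kappa(u)\big)^+,\qquad\zeta=\frac u{\rho_1}.$$

The function $b(\cdot)$ is continuous. It takes values in $[0,\rho_2]$ because $\kappa\ge1$, and it vanishes for small $u$ because $\kappa(u)\to\infty$ as $u\to0$. Since $\kappa(1)=1$, we also have $a-b(1)\le N\rho_1$.

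**Lemma C.3.** *For $u\in(0,1)$, the series $F$ and $F_{b(u)}$ converge at $\zeta$, and $\Delta_{b(u)}(\zeta)>0$.*

*Proof.* We interpolate the number of servers. For $\sigma=j+t$, with $j\ge1$ an integer and $t\in[0,1]$, and for $0\le y<\sigma$, let

$$\Omega(\sigma,y)=e^{-y}\Big(\sum_{k<j}\frac{y^k}{k!}+\frac{y^j}{j!}\,\frac\sigma{\sigma-y}\Big).$$

The definitions agree at integer $\sigma$, where $\Omega=e^{-y}f_\sigma(y)$. With $C=e^{-y}y^j/(j!\,(\sigma-y)^2)$, differentiation gives

$$\partial_\sigma\Omega=-Cy,\qquad\partial_y\Omega=C\,\big((1-t)\sigma+ty\big)\ge0.$$

Consider a curve $y(\sigma)$ with slope $u/(1-t+tu)$. For $0<t<1$ this slope lies in $(u,1)$, so $y-u\sigma$ and $\sigma-y$ both increase strictly. The curve rises by $u\kappa(u)$ between consecutive integers. Along it,

$$\frac{d\Omega}{d\sigma}=\frac{C\,(1-t)\,(u\sigma-y)}{1-t+tu}. \tag{9}$$

Write $b=b(u)$. First, follow the curve from $(s_1,x_1\zeta)=(s_1,us_1)$ to $\sigma=N$. We have $u\sigma<y<\sigma$ after the starting point, so $\Omega$ decreases strictly by (9). The final height is $x_1\zeta+(s_2-1)u\kappa(u)\ge(a-b)\zeta$. Hence

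$$\Omega(N,(a-b)\zeta)<\Omega(s_1,x_1\zeta).$$

Second, if $b>0$, the curve starting at $(1,b\zeta)$ ends at $(s_2,x_2\zeta)$. Since $x_2\zeta\le us_2$, we have $y\le u\sigma$ throughout. By (9),

$$\Omega(1,b\zeta)\le\Omega(s_2,x_2\zeta).$$

This also holds for $b=0$, because $\Omega(\cdot,0)=1$. All four arguments satisfy $y<\sigma$, so the series converge. Multiplying the two inequalities, and then multiplying by $e^{a\zeta}$, gives $F_b(\zeta)<F(\zeta)$. ∎

### C.4 Choice of the workload

For $u\in(0,1]$, write $\Delta=\Delta_{b(u)}$, $I=I_{b(u)}$ and $w(k)=\ell(k)^+\zeta^{-k}$. By Lemma C.1, $w$ is unimodal:

$$w(i)\ge\min(w(j),w(j'))\qquad\text{for }j<i<j'. \tag{10}$$

Let $\mathcal A$ be the set of $u$ satisfying at least one of the following conditions.

- **(A1)** There are $j<i$ with $\Delta[j]<0<\Delta[i]$ and $w(j)>w(i)$.
- **(A2)** $\Delta[k]<0$ for all $2\le k\le m$.

Let $\mathcal B$ be the set of $u$ satisfying at least one of the following conditions.

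- **(B1)** There are $i'<j'$ with $\Delta[i']>0>\Delta[j']$ and $w(j')>w(i')$.
- **(B2)** $\Delta[i']>0$ for some $i'<k_0$.

Both sets are open in $(0,1]$. We check that they are disjoint.

Each of (B1) and (B2) gives a point of $I$ in $\{2,\dots,m\}$, which excludes (A2). Under (A1), we have $j\ge k_0$, and the whole interval $I$ lies to the right of $j$. This excludes (B2). If (A1) and (B1) both hold, then $i$ and $i'$ lie between $j$ and $j'$. Applying (10) to $i$ gives $w(j')<w(j)$, and applying it to $i'$ gives the opposite inequality.

*Case 1: $1\in\mathcal B$.* Take $u=1$ and $b=b(1)$. By Lemma C.2(4), $I$ is an infinite interval, so (B1) fails. Thus (B2) holds and $k_0-1\in I$. Let $c=F[k_0-1]/F_b[k_0-1]>1$. By the same assertion, the coefficients of $F-cF_b$ are nonpositive below $k_0$ and positive from $k_0$ on. Lemma C.1 gives $L(F-cF_b)>0$. Since $L(F)=0$, we conclude that $L(F_b)<0$.

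*Case 2: $1\notin\mathcal B$.* Small values of $u$ lie outside $\mathcal A$, by Lemma C.2(2). So neither set is all of $(0,1]$. By connectedness, some $u$ belongs to neither. Fix this $u$.

The interval $I$ is nonempty. This follows from Lemma C.3 if $u<1$, and from Lemma C.2(4) and the failure of (A2) if $u=1$. Let $\tau=\inf_Iw\ge0$.

Since (B2) fails, $\ell(k)\ge\tau\zeta^k$ for $k\in I$. Since (A1) and (B1) fail, $\ell(k)\le\tau\zeta^k$ whenever $\Delta[k]<0$. Therefore

$$\ell(k)\Delta[k]\ge\tau\,\zeta^k\Delta[k]\qquad\text{for all }k. \tag{11}$$

If $\tau>0$, then $I$ is finite, so $u<1$ by Lemma C.2(4). Summing (11) and using Lemma C.3 gives $L(\Delta)\ge\tau\Delta(\zeta)>0$.

If $\tau=0$, then every term of $L(\Delta)$ is nonnegative by (11), and $I$ contains a point above $m$. It remains to find a nonzero term. If $m\in I$, the term $k=m$ is positive. Otherwise $\min I>m$, so $b(u)>0$ by Lemma C.2(2). As $m\ge4$, Lemma C.2(3) gives $\Delta[m-1]<0$ and $\Delta[m-2]<0$. By the last assertion of Lemma C.1, one of the two corresponding terms is nonzero.

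In every case $L(\Delta)>0$. Undoing the rescaling proves Theorem 4.1. ∎

## D Proof of Proposition 4.3

*Reduction to single servers.* Scale the total workload to $S$, so that $s\cdot\rho=S$. Define

$$H_m(\rho)=\Big(\prod_iG_{\rho_i}\Big)[m],\qquad C_m=\frac{H_m}{H_{m-1}},\qquad c_m(s)=\min_{\rho\ge0,\ s\cdot\rho=S}C_m(\rho).$$

By (2), $Z_m=\sum_{j=0}^{S-n}P[j]H_{m-j}$ for a polynomial $P$ with nonnegative coefficients. For $m>S-n$, the ratio $Z_m/Z_{m-1}$ is thus a weighted average of $C_{m-S+n},\dots,C_m$. By log-concavity, $C_m$ is nonincreasing in $m$. Hence

$$c_m(s)\le\frac S{\Lambda_m(s)}\le c_{m-S+n}(s). \tag{12}$$

*The limit.* Write $\rho=\mathbf 1+v/m$. Buzen's recursion [15] gives

$$m(C_m-1)=v_n+\frac{m\,H_m(\rho_1,\dots,\rho_{n-1})}{H_{m-1}(\rho_1,\dots,\rho_n)}.$$

Let $J_n(v)$ be the integral of $e^{v\cdot p}$ over the probability simplex, with respect to $dp_1\cdots dp_{n-1}$, and let $J_1(v)=e^{v_1}$. Convergence of Riemann sums shows that, locally uniformly in $v$,

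$$m(C_m-1)\to\psi(v):=v_n+\frac{J_{n-1}(v_1,\dots,v_{n-1})}{J_n(v)}.$$

The function $\psi$ is smooth and satisfies $\psi(v+c\mathbf 1)=\psi(v)+c$. It is symmetric, being a limit of symmetric functions.

Both $m(C_m-1)$ and $\psi$ are at least $\max_iv_i$, and both equal $n-1$ at $v=0$. Under the constraint $s\cdot v=0$, their minimizers therefore lie in a fixed compact set. It follows that

$$m(c_m(s)-1)\to\Phi(s):=\min_{s\cdot v=0}\psi(v)=\min_{v\in\mathbb R^n}\Big(\psi(v)-\frac{s\cdot v}S\Big).$$

Together with (12), this yields

$$\Lambda_m(s)=S-\frac{S\,\Phi(s)}m+o(1/m).$$

*Strict concavity.* The minimum defining $\Phi$ is attained for every positive real vector $s$ with sum $S$. On this set, $\Phi$ is symmetric and concave. Suppose that it is affine on a segment $[s,s']$. A minimizer $v$ for the midpoint is then a minimizer for both endpoints. Hence $s/S=\nabla\psi(v)=s'/S$, and the segment is a single point. So $\Phi$ is strictly concave.

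If $s'$ majorizes $s$ and is not a permutation of it, symmetry and strict concavity give $\Phi(s)>\Phi(s')$. Thus $\Lambda_m(s')>\Lambda_m(s)$ for all large $m$. There are finitely many partitions, so a single $m_0$ works for all such pairs. ∎
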